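# Gamma PML and Heavy-Tailed Bilateral Flows: Why Fixed Effects Restore Standard Inference and When They Do Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** Egger, Ji, and Wang (2026) show that two-way fixed-effect Poisson pseudo-maximum likelihood has a stable limit when the i.i.d. shock in a gravity equation has tail index $\alpha\in(1,2)$. We show that, in the same model, Gamma pseudo-maximum likelihood is asymptotically normal and its textbook sandwich interval is valid. With $N$ countries it converges at rate $N^{\alpha/2}$, faster than the Poisson rate $N^{2-2/\alpha}$. The gain comes from estimating the fixed effects, which makes the residual matrix doubly stochastic. The Gamma score test is valid for every nondegenerate i.i.d. shock, and Wald inference extends to every $\alpha>0$. If tail weights vary with the covariates, the estimator remains consistent but acquires an explicit dominant bias.

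## 1 Introduction

Since Santos Silva and Tenreyro (2006), gravity equations have been estimated in levels by pseudo-maximum likelihood (PML), with exporter and importer fixed effects. The Poisson version (PPML) is the default and the Gamma version is a common alternative. Both target the conditional mean, and classical theory distinguishes them by their asymptotic variances (Gouriéroux, Monfort, and Trognon, 1984).

Egger, Ji, and Wang (2026), henceforth EJW, present evidence that the shocks in trade, migration, and investment data have infinite variance. They model flows as a gravity mean times an i.i.d. shock with tail index $\alpha\in(1,2)$. They prove that PPML then has a stable limit, and they recommend subsampling. Much of their proof shows that estimating the $2N$ country effects has no first-order consequence.

We ask whether that last property is desirable. Could estimated fixed effects instead absorb the extreme observations that destroy normality? Under the Gamma likelihood they do. Its first-order conditions force the ratios of observed to fitted flows to sum to $N-1$ in every row and column. The largest shock is of order $N^{2/\alpha}$, but no fitted ratio can exceed $N-1$.

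We obtain three sets of results. First, the studentized Gamma score is asymptotically normal for **every** nondegenerate distribution of a nonnegative i.i.d. shock. No moment or tail condition is needed, and zero flows are allowed.

Second, sandwich $t$-statistics are asymptotically standard normal under a condition that covers all finite-mean shocks and all regularly varying tails with $\alpha>0$. This includes $\alpha\le1$, which lies outside EJW's theory although some of their estimates for migration and investment fall there. For $\alpha\in(1,2)$ we find the exact rate and the limiting variance.

Third, we determine what happens when the shocks are not identically distributed. Consistency survives. If tail weights are correlated with the covariates, however, a bias of order $N^{1-\alpha}$ dominates the standard error.

**Literature.** The results relate to three lines of work.

First, Head and Mayer (2014), Egger and Staub (2016), and Kwon, Yoon, and Yotov (2022) compare pseudo-likelihoods for gravity through their variance functions. Fernández-Val and Weidner (2016) and Weidner and Zylkin (2021) analyze fixed-effect bias under finite higher moments. The latter show that PPML is unusually robust to incidental parameters, and Theorem 4 is a heavy-tail counterpart of their warning about other likelihoods. EJW is the closest work, and we know of no infinite-variance theory for two-way Gamma PML.

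Second, the Gamma residuals are the Sinkhorn scaling of a random matrix. Landa (2020) and Duan, Lyu, and Powell (2026) study such scalings for bounded and sub-exponential entries, where the scaling factors concentrate. Bordenave, Caputo, Chafaï, and Piras (2017) allow heavy tails but normalize only the rows, which therefore remain independent. Neither simplification is available here.

Third, we treat the score as a double-indexed permutation statistic (Barbour and Eagleson, 1986; Zhao, Bai, Chao, and Liang, 1997). The version of the permutation limit theorem that we need is proved by the exchangeable-pair method of Stein (1986), and we claim no novelty for that method. The new work is to verify its conditions for an arbitrary shock law and to control the profiled Hessian without moments.

**Organization.** Section 2 describes the model and the estimator. Section 3 gives the Gaussian theory, Section 4 treats heterogeneous tails, and Section 5 concludes. Appendix A contains the proofs.

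## 2 The Data-Generating Process and the Estimator

### 2.1 Stochastic Specification

For the $n=N(N-1)$ ordered pairs $i\ne j$, let

$$y_{ij}=\exp(x_{ij}'\beta_0+\phi^{\rm ex}_{0,i}+\phi^{\rm im}_{0,j})\,\varepsilon_{ij}.\tag{1}$$

The covariates $x_{ij}\in\mathbb R^p$ and the country effects are deterministic and may depend on $N$. Let $\tilde x_{ij}$ be the residual from the unweighted regression of $x_{ij}$ on exporter and importer indicators. Its row and column sums vanish. Put $H_n=n^{-1}\sum\tilde x_{ij}\tilde x_{ij}'$, where unmarked sums run over $i\neq j$.

**Assumption 1 (Dyadic DGP with i.i.d. shocks).**

(a) (*Nonnegative shock*) The $\varepsilon_{ij}\ge0$ are i.i.d., with a fixed law that is not a point mass.

(b) (*Bounded, identified design*) $\|\tilde x_{ij}\|\le C$ and $\lambda_{\min}(H_n)\ge c>0$ for all large $N$.

(c) (*Tail decay*) The function $m(t)=\mathbb E\min(\varepsilon_{ij}/t,1)$ satisfies $\limsup_{t\to\infty}m(2t)/m(t)<1$.

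Part (c) is a condition of the stochastic-compactness type of Feller (1967). If the mean is finite, the ratio tends to $1/2$. If the tail is regularly varying with index $\alpha\in(0,1]$, it tends to $2^{-\alpha}$ by Karamata's theorem. EJW's assumptions imply all three parts, because their covariates are bounded and their weights are bounded above and below. We place no bound on the country effects. When the mean is infinite, (1) is a model for the scale of $y_{ij}$.

### 2.2 Gamma PML as Matrix Scaling

The Gamma PML estimator $\hat\beta$ minimizes

$$\sum\bigl(y_{ij}e^{-\theta_{ij}}+\theta_{ij}\bigr),\qquad\theta_{ij}=x_{ij}'\beta+\phi^{\rm ex}_i+\phi^{\rm im}_j,\tag{2}$$

over $\beta$ and the country effects. Zero flows are retained. Let $\hat\mu_{ij}(\beta)$ be the fitted value of $e^{\theta_{ij}}$ at a given $\beta$, and define

$$P_{ij}(\beta)=\frac{y_{ij}}{(N-1)\hat\mu_{ij}(\beta)},\qquad B_{ij}(\beta)=P_{ij}(\beta)-\frac1{N-1},$$

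both with zero diagonal. The first-order conditions for the country effects say exactly that $P(\beta)$ is doubly stochastic.

The normalized profile score, its outer product, and the profile Hessian are

$$S(\beta)=\sum B_{ij}(\beta)\tilde x_{ij},\qquad\Omega(\beta)=\sum B_{ij}(\beta)^2\tilde x_{ij}\tilde x_{ij}',\qquad M(\beta)=\sum P_{ij}(\beta)\hat x_{ij}(\beta)\hat x_{ij}(\beta)'.$$

Here $\hat x_{ij}(\beta)$ is the $P(\beta)$-weighted two-way residual of $x_{ij}$. We consider two variance estimators:

$$\hat V=M(\hat\beta)^{-1}\Omega(\hat\beta)M(\hat\beta)^{-1},\qquad\hat V_0=(NH_n)^{-1}\Omega(\hat\beta)(NH_n)^{-1}.\tag{3}$$

The second is the textbook expected-information HC0 sandwich for a Gamma regression with log link. Both use the unweighted residual $\tilde x_{ij}$ inside $\Omega$. We make no claim for the variant that uses $\hat x_{ij}$ there.

## 3 Why Gamma PML Is Gaussian under Heavy Tails

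### 3.1 The Score

**Theorem 1 (Gaussian Score without Moment Conditions).** *Under Assumption 1(a) and (b), as $N\to\infty$,*

$$\Omega(\beta_0)^{-1/2}S(\beta_0)\xrightarrow{d}\mathcal N(0,I_p).$$

Comparing $S(\beta)'\Omega(\beta)^{-1}S(\beta)$ with a $\chi^2_p$ quantile therefore gives an asymptotically exact confidence set for $\beta_0$ under each such law.

The mechanism has two parts. Double stochasticity bounds each country's contribution to $S(\beta_0)$ by a constant. Infinite variance of the shock forces $\|B(\beta_0)\|_F$, the scale of the score, to diverge. Heavy tails thus make each country negligible relative to the total.

### 3.2 The Estimator and the Sandwich

**Theorem 2 (Validity of Sandwich Inference).** *Under Assumption 1:*

*(i) (Consistency) With probability approaching one, $\hat\beta$ exists and is unique. Moreover, $\hat\beta-\beta_0=O_p(N^{-1/2})$.*

*(ii) ($t$-statistic limit) For every coordinate $k$,*

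$$(\hat\beta_k-\beta_{0,k})/\hat V_{kk}^{1/2}\xrightarrow{d}\mathcal N(0,1).$$

*(iii) (Textbook sandwich) If $\mathbb E\varepsilon_{ij}<\infty$, then $M(\hat\beta)/N-H_n\xrightarrow{p}0$, and (ii) also holds with $\hat V_0$.*

Part (iii) applies throughout EJW's model. It requires no resampling, tuning parameter, or tail-index estimate.

### 3.3 How Large Is the Gain?

**Theorem 3 (Exact Rates).** *Suppose Assumption 1 holds, and let $G(t)=\Pr(\varepsilon_{ij}>t)$.*

*(i) (Finite variance) If $\mathbb E\varepsilon_{ij}=1$ and $\operatorname{Var}\varepsilon_{ij}=\sigma_\varepsilon^2<\infty$, then $NH_n^{1/2}(\hat\beta-\beta_0)\xrightarrow{d}\mathcal N(0,\sigma_\varepsilon^2I_p)$.*

*(ii) (Infinite variance) If $\mathbb E\varepsilon_{ij}=1$ and $G$ is regularly varying with index $-\alpha$, $\alpha\in(1,2)$, then*

$$\frac{H_n^{1/2}(\hat\beta-\beta_0)}{\sqrt{G(N)}}\xrightarrow{d}\mathcal N(0,\sigma_\alpha^2I_p),\qquad\sigma_\alpha^2=\frac{2\,\Gamma(2-\alpha)\Gamma(2\alpha+1)}{\Gamma(\alpha+3)}.\tag{4}$$

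*(iii) (Infinite mean) If $G$ is regularly varying with index $-\alpha$, $\alpha\in(0,1)$, then $N\hat V_{kk}$ and its reciprocal are $O_p(1)$. The rate $\sqrt N$ is therefore exact.*

Under EJW's tail condition the rate in (4) is $N^{\alpha/2}$. It always exceeds their PPML rate $N^{2-2/\alpha}$, since

$$\frac\alpha2-\Bigl(2-\frac2\alpha\Bigr)=\frac{(2-\alpha)^2}{2\alpha}>0.$$

At $\alpha=1.2$ the two rates are $N^{0.6}$ and $N^{1/3}$. As $\alpha\downarrow1$, the Gamma exponent tends to $1/2$ and the Poisson exponent to zero.

The constant in (4) has a simple source. Suppose a shock of size $tN$ receives share $g$ of its row and of its column. The exporter and importer factors must each shrink by $1-g$, so $g=g(t)\in(0,1)$ solves

$$g=t(1-g)^2.\tag{5}$$

With $\nu(dt)=\alpha t^{-\alpha-1}dt$, we have $\sigma_\alpha^2=\int_0^\infty g^2\,d\nu$. The fixed effects thus supply a bounded influence function.

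**Remark 1 (Estimating the effects helps).** With known country effects, the Gamma score would be $\sum(\varepsilon_{ij}-1)x_{ij}$, which has stable fluctuations of order $N^{2/\alpha}$. The profiled score $(N-1)S(\beta_0)$ has Gaussian fluctuations of the smaller order $N^{2-\alpha/2}$. Estimating a nuisance parameter is known to reduce asymptotic variance in some problems (Hirano, Imbens, and Ridder, 2003). Here it changes both the rate and the limit law.

**Remark 2 (Efficiency).** We do not claim that Gamma PML is efficient. With i.i.d. shocks and a finite logarithmic variance, least squares in logs on the positive flows converges at rate $N$. That estimator can be inconsistent under heteroskedasticity, whereas Gamma PML remains consistent, as we show next.

## 4 When Standard Inference Still Fails: Heterogeneous Tails

Shrinking large shocks lowers their mean. With identically distributed shocks this loss is the same for every pair and is absorbed by the country effects. Otherwise it can be correlated with the covariates.

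**Assumption 2 (Heterogeneous shocks).**

(a) (*Correct conditional mean*) The $\varepsilon_{ij}\ge0$ are independent, have mean one, and are uniformly integrable over $i,j,N$.

(b) (*Pair-specific tail weights*) There are constants $0\le c_{ij}\le C$ and a function $G$, regularly varying with index $-\alpha$, $\alpha\in(1,2)$, such that

$$\sup_{i,j,N}\bigl|\Pr(\varepsilon_{ij}>t)/G(t)-c_{ij}\bigr|\to0\quad\text{as }t\to\infty.$$

**Theorem 4 (Consistency and Tail-Weight Bias).** *Suppose Assumptions 1(b) and 2(a) hold.*

*(i) (Consistency) $\hat\beta\xrightarrow{p}\beta_0$.*

*(ii) (Bias) Suppose Assumption 2(b) also holds, and let $\gamma_n=H_n^{-1}n^{-1}\sum c_{ij}\tilde x_{ij}$. Then*

$$\frac{\hat\beta-\beta_0}{NG(N)}=-\frac{\Gamma(2-\alpha)\Gamma(2\alpha+1)}{(\alpha-1)\Gamma(\alpha+2)}\,\gamma_n+o_p(1).\tag{6}$$

*If $\liminf|\gamma_{n,k}|>0$, the coverage of either sandwich interval for $\beta_{0,k}$ tends to zero.*

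The vector $\gamma_n$ is the coefficient in a two-way fixed-effect regression of the tail weights on the covariates. Identical distribution, which EJW also assume, therefore cannot simply be dropped from Theorem 2.

## 5 Conclusion

In the heavy-tailed gravity model with i.i.d. shocks, the loss of Gaussian inference depends on the choice of pseudo-likelihood. Gamma PML with two-way fixed effects is asymptotically normal, converges faster than PPML, and supports valid inference even when the mean is infinite. These advantages depend on homogeneity of the shocks, and (6) quantifies the cost of its failure. The results are asymptotic, and we have not assessed their finite-sample accuracy.

## Appendix A Proofs

### A.1 Notation and Proof of Theorem 1

**Notation.** A *cell* is a pair $i\ne j$, and arrays indexed by cells are matrices with zero diagonal. Positive constants $c,C$ may change between occurrences. We abbreviate "with probability approaching one" as w.p.a.1.

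Up to row and column factors, $P_{ij}(\beta)$ equals $\varepsilon_{ij}e^{-\tilde x_{ij}'(\beta-\beta_0)}$. We may therefore take $\beta_0=0$, rescale so that $\|\tilde x_{ij}\|\le1$, and normalize any finite shock mean to one. By a subsequence argument we may assume $H_n\to H\succ0$. Objects without an argument are evaluated at $\beta=0$. Put $F=\|B\|_F$, so that $F^2=\|P\|_F^2-N/(N-1)\le N$.

A nonnegative $N\times N$ matrix is *fully indecomposable* if it has no $s\times t$ zero submatrix with $s+t=N$. Such a matrix has a unique doubly stochastic scaling by positive row and column factors, and the factors are unique up to a scalar (Sinkhorn and Knopp, 1967). By Lemma A.1, $(\varepsilon_{ij})$ is fully indecomposable outside an event of exponentially small probability. On that exceptional event we set $B(\beta)=0$.

Off the exceptional event, the bipartite support graph is connected, so $P(\beta)$ is smooth by the implicit function theorem. Differentiating its row and column constraints gives $\partial P_{ij}/\partial\beta=-P_{ij}(\beta)\hat x_{ij}(\beta)$. The profile of (2), divided by $N-1$, has gradient $-S(\beta)$ and Hessian $M(\beta)$. For unit $h$,

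$$h'M(\beta)h=\min_{a,b}\sum P_{ij}(\beta)(h'\tilde x_{ij}-a_i+b_j)^2\le N.\tag{A.1}$$

Let $M_K(\beta,h)$ denote this minimum restricted to $|a_i|,|b_j|\le K$. Integrating the derivative of $P$, and using (A.1), $P_{ij}\le1$, and Cauchy–Schwarz, gives

$$\|P(\beta)-P\|_F\le\sqrt N\|\beta\|,\qquad\sum|P_{ij}(\beta)-P_{ij}|\le N\|\beta\|.\tag{A.2}$$

Let $\pi$ be a uniform permutation independent of the shocks. A superscript $\pi$ means that $\tilde x_{ij}$ is replaced by $\tilde x_{\pi(i)\pi(j)}$ while $P$ is held fixed. Scaling commutes with relabeling the countries, so for i.i.d. shocks

$$\bigl(F,S^\pi,\Omega^\pi,M^\pi,M_K^\pi(0,h)\bigr)\overset d=\bigl(F,S,\Omega,M,M_K(0,h)\bigr).\tag{A.3}$$

We use the spectral gap for random transpositions (Diaconis and Shahshahani, 1981) in the following form. For every real function $f$ of $\pi$,

$$\operatorname{Var}f(\pi)\le\frac1{2N}\sum_t\mathbb E\{f(\pi t)-f(\pi)\}^2,\tag{A.4}$$

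where $t$ runs over all transpositions.

**Proof of Theorem 1.** It suffices to show

$$S/F\xrightarrow{d}\mathcal N(0,H),\qquad\Omega/F^2\xrightarrow{p}H.\tag{A.5}$$

*Step 1: Infinite second moment.* Lemmas A.3 and A.4 give $F\xrightarrow{p}\infty$ and $\operatorname{tr}B^2=O_p(1)$. Let $h$ be a unit vector, possibly random, with $(P,h)$ independent of $\pi$. Apply Lemma A.2(ii) conditionally on $(P,h)$, with $X_{ij}=h'\tilde x_{ij}$. The conditional variance is $F^2(h'Hh+o_p(1))$, which diverges. Hence

$$\frac{h'S^\pi}{F\sqrt{h'Hh}}\xrightarrow{d}\mathcal N(0,1).\tag{A.6}$$

Lemma A.2(iii) gives $h'\Omega^\pi h/F^2=h'Hh+o_p(1)$. Taking $h$ fixed, (A.5) follows from (A.3), the Cramér–Wold device, and polarization.

*Step 2: Finite second moment.* Write $P_{ij}=u_iv_j\varepsilon_{ij}/N$ as in Lemma A.7, and let $D_{ij}=NP_{ij}-\varepsilon_{ij}$. For each $L$, w.p.a.1,

$$\|D\|_F^2\le CL^2N(\|u-1\|_1+\|v-1\|_1)+C\sum\varepsilon_{ij}^2\mathbf 1\{\varepsilon_{ij}>L\}.$$

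Letting $N\to\infty$ and then $L\to\infty$ shows that $\|D\|_F=o_p(N)$. The law of $D$ is invariant under relabeling, so Lemma A.2(i) gives $\sum D_{ij}\tilde x_{ij}=o_p(N)$. By the Lindeberg theorem,

$$S=N^{-1}\sum(\varepsilon_{ij}-1)\tilde x_{ij}+o_p(1)\xrightarrow{d}\mathcal N(0,\sigma_\varepsilon^2H).$$

Also $\sum\{NB_{ij}-(\varepsilon_{ij}-1)\}^2=o_p(N^2)$. The weak law of large numbers then gives $F^2\xrightarrow{p}\sigma_\varepsilon^2>0$ and $\Omega\xrightarrow{p}\sigma_\varepsilon^2H$. This proves (A.5). ∎

### A.2 Proof of Theorem 2

*Step 1: Linearization.* The profile objective is convex. By Lemma A.6(ii), w.p.a.1,

$$-\beta'S(\beta)\ge cN\|\beta\|^2-\|\beta\|\|S\|\qquad\text{for all }\|\beta\|\le1.$$

Whenever $S=o_p(N)$, it follows that a unique minimizer exists w.p.a.1 and that $\|\hat\beta\|\le\|S\|/(cN)$. Moreover $S=\int_0^1M(s\hat\beta)\,ds\,\hat\beta$. With $A=M/N$, Lemma A.6(iii) gives

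$$\hat\beta=N^{-1}(A^{-1}+o_p(1))S,\qquad M(\hat\beta)/N=A+o_p(1).\tag{A.7}$$

By (A.5), $S=O_p(F)$. Since $F\le\sqrt N$, this proves (i).

*Step 2: Studentization.* By (A.2), $\|B(\hat\beta)-B\|_F=O_p(F/\sqrt N)=o_p(F)$. Hence $\Omega(\hat\beta)/F^2\xrightarrow{p}H$, and

$$\hat V=\frac{F^2}{N^2}\bigl(A^{-1}HA^{-1}+o_p(1)\bigr).\tag{A.8}$$

The $t$-statistic is therefore $h'S/(F\sqrt{h'Hh})+o_p(1)$, where $h$ is the normalized $k$th column of $A^{-1}$. If the mean is finite, Lemma A.7 gives $A\xrightarrow{p}H$. Then (ii) and (iii) follow from (A.5).

*Step 3: Infinite mean.* We must now separate the random direction $h$ from $S$. A transposition affects cells of total $P$-mass at most four, so it changes $M_K^\pi(0,h_0)$ by at most $4(1+2K)^2$ for any fixed unit $h_0$. By (A.4), the variance of $M_K^\pi(0,h_0)$ given $P$ is $O(N)$.

Let $\pi'$ be an independent copy of $\pi$. Then $M_K^\pi(0,h_0)-M_K^{\pi'}(0,h_0)=o_p(N)$ for each $K$. Lemma A.6(i), (A.3), and polarization give $A^\pi-A^{\pi'}\xrightarrow{p}0$.

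By (A.3), the leading term in Step 2 has the same law when computed from $(S^\pi,A^\pi)$. Replacing $A^\pi$ by $A^{\pi'}$ changes it by $o_p(1)$, because both have eigenvalues in $[c,1]$ w.p.a.1. The resulting pair $(P,h)$ is independent of $\pi$, so (A.6) proves (ii). ∎

### A.3 Proof of Theorem 3

*Step 1: Finite mean.* By (A.5), (A.7), and Lemma A.7,

$$(N/F)H^{1/2}\hat\beta\xrightarrow{d}\mathcal N(0,I_p).$$

Part (i) follows from $F^2\xrightarrow{p}\sigma_\varepsilon^2$.

In part (ii), Assumption 2 holds with $c_{ij}=1$. Letting $\tau\downarrow0$ in Lemma A.8 gives $F^2/(N^2G(N))\xrightarrow{p}\int g^2d\nu$. Integration by parts, with $t=g/(1-g)^2$, yields

$$\int_0^\infty g^2\,d\nu=2\int_0^1g^{1-\alpha}(1-g)^{2\alpha}\,dg=\sigma_\alpha^2.$$

*Step 2: Infinite mean.* By (A.8) and $F^2\le N$, it suffices to show that $\|P\|_F^2\ge cN$ w.p.a.1. Take $w_{ij}$ from Lemma A.5. Karamata's theorem gives $q_N:=\Pr(w_{ij}>1)\sim(1-\alpha)/N$.

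Call a cell *isolated* if it is the only cell with $w_{ij}>1$ in its row and in its column. The number of isolated cells has mean $nq_N(1-q_N)^{2N-4}\asymp N$. Resampling one shock changes this number by at most two, and changes it with probability at most $2q_N$. Its variance is therefore $O(N)$ by the Efron–Stein inequality.

Thus there are at least $\theta N$ isolated cells w.p.a.1, for some $\theta>0$. Apply Lemma A.5(ii) with $\rho=\theta/4$. At least $\theta N/2$ isolated cells survive the deletions, and each has $P_{ij}\ge c$. ∎

### A.4 Proof of Theorem 4

*Step 1: Consistency.* Lemma A.7 gives $S=o_p(N)$ and $M/N\xrightarrow{p}H$. Lemma A.6 holds under Assumption 2(a), so the derivation of (A.7) applies. Hence $\hat\beta=N^{-1}(H^{-1}+o_p(1))S$, which proves (i).

*Step 2: Decomposing the score.* Fix a unit $h$ and $\tau>0$. Put $X_{ij}=h'\tilde x_{ij}$, $\bar c=n^{-1}\sum c_{ij}X_{ij}$, and $\lambda_N=N^2G(N)$. Write

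$$\varepsilon_{ij}\mathbf 1\{\varepsilon_{ij}\le\tau N\}=1-e_{ij}+\zeta_{ij},\qquad e_{ij}=\mathbb E\varepsilon_{ij}\mathbf 1\{\varepsilon_{ij}>\tau N\},$$

so that $\zeta_{ij}$ is centered. With $Z_{ij}=X_{ij}\zeta_{ij}$,

$$h'S=\sum_{\varepsilon_{ij}>\tau N}P_{ij}X_{ij}-\frac1N\sum u_iv_je_{ij}X_{ij}+\frac{u'Xv}N+\frac{u'Zv}N.$$

By Lemma A.8, the first term is $\lambda_N(\bar c\int_\tau^\infty g\,d\nu+o_p(1))$. By (A.14) and Lemma A.7, the second is $-\lambda_N(\bar c\int_\tau^\infty t\,d\nu+o_p(1))$.

Because $X$ has zero margins, $|u'Xv|\le\|u-1\|_1\|v-1\|_1$. The third term is therefore $o_p(\lambda_N)$ by Lemma A.9(ii) and (A.15).

For the fourth term, write

$$u'Zv=\mathbf 1'Z\mathbf 1+(u-1)'Zv+\mathbf 1'Z(v-1).$$

By (A.14), $N^{-1}\mathbf 1'Z\mathbf 1$ has variance $O(\lambda_N)$, so it is $o_p(\lambda_N)$. The other two terms, divided by $N\lambda_N$, are bounded w.p.a.1 by

$$C\,\frac{\|u-1\|_2+\|v-1\|_2}{\sqrt{\lambda_N}}\cdot\frac{\|Z\|_{\infty\to2}+\|Z'\|_{\infty\to2}}{N\sqrt{\lambda_N}}.$$

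By Lemma A.9, the first ratio is $O_p(1)$ and does not involve $\tau$. The second has second moment at most $C\tau^{2-\alpha}+o(1)$.

*Step 3: The limit.* Let $N\to\infty$ and then $\tau\downarrow0$. This gives $h'S/\lambda_N=-\bar c\int(t-g)\,d\nu+o_p(1)$. By (5), $t-g=t(2g-g^2)$, so integration by parts yields

$$\int_0^\infty(t-g)\,d\nu=\frac{2\alpha}{\alpha-1}\int_0^1g^{1-\alpha}(1-g)^{2\alpha-1}dg=\frac{\Gamma(2-\alpha)\Gamma(2\alpha+1)}{(\alpha-1)\Gamma(\alpha+2)}.$$

Together with Step 1, this proves (6).

Finally, Lemma A.8 gives $F^2=O_p(\lambda_N)$, and (A.2) gives $\|B(\hat\beta)-B\|_F^2=O_p(\lambda_N^2/N)=o_p(\lambda_N)$. Both standard errors are therefore $O_p(\sqrt{\lambda_N}/N)$. The bias has order $\lambda_N/N$ and $\lambda_N\to\infty$, so coverage tends to zero. ∎

### A.5 Technical Lemmas

Assumption 1(b) is maintained throughout. Each lemma uses only the notation of Section A.1 and earlier lemmas.

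**Lemma A.1 (Existence).** *Under Assumption 1(a) or 2(a), with probability at least $1-Ce^{-cN}$ the shock matrix is fully indecomposable, even after its $(1,2)$ and $(2,1)$ entries are set to zero.*

*Proof.* Under either assumption, $\Pr(\varepsilon_{ij}=0)\le1-q$ for some $q>0$. There are at most $2N^{2s}$ submatrices with side lengths $s\le N/2$ and $N-s$. Each contains at least $s(N/2-1)-2$ unmodified cells. Sum $2N^{2s}(1-q)^{s(N/2-1)-2}$ over $s\ge1$. ∎

**Lemma A.2 (Permutation bounds).** *Let $N\ge4$. Let $X$ be a deterministic matrix with zero diagonal, zero margins, and $|X_{ij}|\le1$. Put $Y_{ij}=X_{\pi(i)\pi(j)}$ and $\xi=n^{-1}\sum X_{ij}^2$. Let $P$ be a deterministic doubly stochastic matrix with zero diagonal, and define $B$ and $F$ as before. The following hold with absolute constants.*

*(i) For any deterministic $D$, $\mathbb E(\sum D_{ij}Y_{ij})^2\le C\|D\|_F^2$.*

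*(ii) $W=\sum P_{ij}Y_{ij}$ has mean zero and variance $\sigma^2=F^2\xi+O(|\operatorname{tr}B^2|+F^2/N)$. If $\sigma>0$, the Wasserstein distance between $W/\sigma$ and $\mathcal N(0,1)$ is at most $C/\sigma$.*

*(iii) $\sum B_{ij}^2Y_{ij}^2$ has mean $F^2\xi$ and variance at most $4F^2$.*

*Proof. Step 1: Moments.* We have $\mathbb EY_{ij}=0$ and $\mathbb EY_{ij}^2=\xi$. Put $\xi^*=\mathbb EY_{ij}Y_{ji}$. Multiply the zero-margin identities by $Y_{ij}$ and take expectations. For distinct indices this gives

$$\mathbb EY_{ij}Y_{ik}=\mathbb EY_{ij}Y_{kj}=\frac{-\xi}{N-2},\qquad\mathbb EY_{ij}Y_{jk}=\mathbb EY_{ij}Y_{ki}=\frac{-\xi^*}{N-2},$$

and $\mathbb EY_{ij}Y_{kl}=(\xi+\xi^*)/\{(N-2)(N-3)\}$. If $D$ has zero margins, collecting terms yields

$$\mathbb E\Bigl(\sum D_{ij}Y_{ij}\Bigr)^2=\frac{N(\xi\|D\|_F^2+\xi^*\operatorname{tr}D^2)}{N-2}+\frac{(\xi+\xi^*)(\|D\|_F^2+\operatorname{tr}D^2)}{(N-2)(N-3)}.\tag{A.9}$$

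Replacing a general $D$ by its two-way residual leaves the sum unchanged and does not increase its norm. This proves (i). Taking $D=B$ gives the variance in (ii).

*Step 2: Transpositions.* Let $\Delta_t=W(\pi t)-W(\pi)$, so that $|\Delta_t|\le8$. The zero margins give

$$\sum_t(Y_{t(i)t(j)}-Y_{ij})=Y_{ji}-(2N-1)Y_{ij}.$$

Hence

$$\sum_t\Delta_t=-2NW+(W+W^*),\qquad W^*=\sum B_{ij}Y_{ji},\tag{A.10}$$

where $\mathbb EW^{*2}=\sigma^2$ by (A.9).

Put $T=\sum_t\Delta_t^2$. For disjoint transpositions $s$ and $t$, only cells with one index in each contribute to $\Delta_t(\pi s)-\Delta_t(\pi)$. This difference is therefore bounded in absolute value by

$$\omega_{st}=4\sum_{i\in t,\,j\in s}(P_{ij}+P_{ji}).$$

For overlapping $s$ and $t$, it is bounded by $\omega_{st}=16$. The array $\omega$ is symmetric, with row sums at most $48N$. Cauchy–Schwarz gives

$$\mathbb E\{T(\pi s)-T(\pi)\}^2\le CN\sum_t\omega_{st}\,\mathbb E\Delta_t^2.$$

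Summing over $s$ and applying (A.4) yields $\operatorname{Var}T\le CN\,\mathbb ET$.

*Step 3: Normal approximation.* Put $U=W/\sigma$. Since $\pi\mapsto\pi t$ is a measure-preserving involution, for every $f$,

$$\sum_t\mathbb E\,\Delta_t\{f(U+\Delta_t/\sigma)+f(U)\}=0.$$

Taking $f(z)=z$ and using (A.10) gives $\mathbb ET=4N\sigma^2+O(\sigma^2)$. Now let $|f|,|f'|,|f''|\le2$. Expand $f(U+\Delta_t/\sigma)$ to first order and divide by $4N\sigma$. Since $\sigma^2\le CN$, we obtain

$$|\mathbb E\{f'(U)-Uf(U)\}|\le C\Bigl(\frac{\sqrt{\operatorname{Var}T}}{N\sigma^2}+\frac{\mathbb ET}{N\sigma^3}+\frac1N\Bigr)\le\frac C\sigma.$$

The solution of Stein's equation for a 1-Lipschitz test function satisfies these three bounds (Chen, Goldstein, and Shao, 2011, Lemma 2.4). This proves (ii).

*Step 4: The quadratic statistic.* Its mean is immediate. Let $\rho_i=\sum_j(B_{ij}^2+B_{ji}^2)$, so that $\rho_i\le2$ and $\sum_i\rho_i=2F^2$. Transposing $i$ and $j$ changes the statistic by at most $\rho_i+\rho_j$. By (A.4), its variance is at most $\sum_i\rho_i^2\le4F^2$. ∎

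**Lemma A.3 (Scaling does not remove infinite variance).** *Under Assumption 1(a), if $\mathbb E\varepsilon_{ij}^2=\infty$, then $\|P\|_F\xrightarrow{p}\infty$.*

*Proof.* Fix $K\ge1$ and put $\theta=1/(8K)$. Write $r_{ij}=(N-1)P_{ij}=u_iv_j\varepsilon_{ij}$. Suppose $\|P\|_F^2\le K$. Over the cells, $r$ has mean one and second moment at most $K$. By the Paley–Zygmund inequality, at least $2\theta n$ cells have $r_{ij}\ge1/2$.

Choose $L_0$ with $\Pr(\varepsilon_{ij}>L_0)<\theta$. W.p.a.1, fewer than $\theta n$ shocks exceed $L_0$. Then at least $\theta n$ cells have $u_iv_j\ge1/(2L_0)$.

Let $s=\lceil\theta(N-1)/2\rceil$. The product of the $s$th largest $u_i$ and the $s$th largest $v_j$ is at least $1/(2L_0)$. Otherwise all these cells would lie in the union of $s-1$ rows and $s-1$ columns, which contains fewer than $\theta n$ cells. Thus $r_{ij}\ge\varepsilon_{ij}/(2L_0)$ on some $s\times s$ rectangle.

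Fix $L$. By Hoeffding's inequality and a union bound over at most $4^N$ rectangles, w.p.a.1 every $s\times s$ rectangle has

$$\sum\min(\varepsilon_{ij},L)^2\ge\tfrac12s(s-1)\,\mathbb E\min(\varepsilon_{ij},L)^2.$$

For large $N$ it follows that $\|P\|_F^2\ge\theta^2\,\mathbb E\min(\varepsilon_{ij},L)^2/(40L_0^2)$. This exceeds $K$ when $L$ is large. Hence $\Pr(\|P\|_F^2\le K)\to0$. ∎

The next lemma shows that scaling creates little correlation between opposite flows. Its perturbation step is in the spirit of the ripple theorem of Granot and Veinott (1985).

**Lemma A.4 (Reciprocal flows).** *Under Assumption 1(a), $\mathbb E\operatorname{tr}P^2\le9+o(1)$. Consequently, $\operatorname{tr}B^2=\operatorname{tr}P^2-N/(N-1)=O_p(1)$.*

*Proof.* Set shocks $(1,2)$ and $(2,1)$ to zero. Let $\mathcal E$ be the event that the resulting matrix is fully indecomposable, and on $\mathcal E$ let $Q$ be its doubly stochastic scaling. Put $D=Q-P$ and $d=P_{12}+P_{21}$. We first show that $\max|D_{ij}|\le d$.

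This is clear on the two modified cells. On all others, $Q_{ij}=P_{ij}e^{a_i-b_j}$ for some $a,b$. For real $z$, let $I=\{i:a_i\ge z\}$ and $J=\{j:b_j\ge z\}$. Since $D$ has zero margins, its sums over $I\times J^c$ and $I^c\times J$ are equal. On unmodified cells, $D$ is nonnegative in the first rectangle and nonpositive in the second. The sum of $|D_{ij}|$ over the unmodified cells of both rectangles is therefore at most $d$. Any unmodified cell with $D_{ij}\ne0$ lies in one of them when $z=\max(a_i,b_j)$. This proves the bound.

Since $Q^2-P^2=DP+QD$, corresponding entries of $Q^2$ and $P^2$ differ by at most $2d$.

The modified shock matrix has a zero upper-left $2\times2$ block. Exchanging its first two rows therefore preserves both its law and $\mathcal E$. This exchange turns $(Q^2)_{11}=\sum_{l\ge3}Q_{1l}Q_{l1}$ into $\sum_{l\ge3}Q_{2l}Q_{l1}=(Q^2)_{21}$. Hence

$$\mathbb E(P^2)_{11}\le\mathbb E(P^2)_{21}+4\,\mathbb Ed+\Pr(\mathcal E^c).$$

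By relabeling symmetry and double stochasticity, $\mathbb E(P^2)_{21}\le1/(N-1)$ and $\mathbb Ed=2/(N-1)$. Multiply by $N$ and use Lemma A.1. ∎

For the next two lemmas, suppose either Assumption 1 or Assumption 2(a) holds. In the first case choose $t_N\to\infty$ with $m(t_N)=1/N$, which is possible for large $N$ by continuity. In the second case take $t_N=N$. Put $w_{ij}=\varepsilon_{ij}/t_N$ and write

$$P_{ij}(\beta)=u_iv_jw_{ij}e^{-\tilde x_{ij}'\beta},$$

where $u$ and $v$ depend on $\beta$.

**Lemma A.5 (Lower bounds on mass and scaling factors).**

*(i) For any $\theta,C_0>0$ there is $c>0$ with the following property. Given a deterministic family of at most $e^{C_0N}$ sets, each containing at least $\theta N^2$ cells, w.p.a.1 every set has $w$-sum at least $cN$.*

*(ii) For every $\rho\in(0,1)$ there is $c>0$ such that, w.p.a.1, for every $\|\beta\|\le1$ one can delete at most $\rho N$ rows and $\rho N$ columns so that $u_iv_j\ge c$ for all remaining $i,j$.*

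*Proof.* We have

$$\begin{aligned}\lim_{K\to\infty}\limsup_N\,N\max_{ij}\mathbb E\min(w_{ij}/K,1)&=0,\\ \lim_{\tau\downarrow0}\liminf_N\,N\min_{ij}\mathbb E\min(w_{ij}/\tau,1)&=\infty.\end{aligned}\tag{A.11}$$

Under Assumption 1 this follows by iterating the inequality in (c). Under Assumption 2(a) it follows from the unit means and uniform integrability.

(i) Choose $d>8C_0/\theta$. By (A.11), there is $\tau$ such that $\mathbb E\min(w_{ij}/\tau,1)\ge d/N$ for all cells and all large $N$. By Chernoff's inequality, the sum of $\min(w_{ij}/\tau,1)$ over a given set falls below $\theta dN/2$ with probability at most $e^{-\theta dN/8}$. A union bound proves the claim with $c=\tau\theta d/2$.

(ii) Let $s=\lfloor\rho N/3\rfloor$. Note that

$$\Pr\Bigl(\sum_jw_{ij}>K\Bigr)\le\sum_j\mathbb E\min(w_{ij}/K,1).$$

The rows are independent, as are the columns. By (A.11) and Hoeffding's inequality, there is $K$ such that w.p.a.1 fewer than $s$ rows and fewer than $s$ columns have $w$-sum above $K$.

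Let $u^*,v^*$ be the $s$th largest factors, and $u_*,v_*$ the $3s$th smallest. Apply (i) to all $s\times s$ rectangles. The rectangle with the largest factors has $P(\beta)$-mass at most $N$, so $u^*v^*\le C$.

Call a column bad if $v_j>v^*$ or its $w$-sum exceeds $K$. There are fewer than $2s$ bad columns. The $3s$ rows with the smallest factors therefore send mass at least $s$ to the other columns. Hence $s\le Cu_*v^*KN$, so $u_*v^*\ge c$. By symmetry, $u^*v_*\ge c$. Thus

$$u_*v_*=\frac{(u_*v^*)(u^*v_*)}{u^*v^*}\ge c^2/C.$$

Delete the $3s$ rows and $3s$ columns with the smallest factors. The events used involve only $w$, so the conclusion is uniform in $\beta$. ∎

**Lemma A.6 (Curvature without moments).**

*(i) For every $\eta>0$ there is $K$ such that, w.p.a.1, $0\le M_K(\beta,h)-h'M(\beta)h\le\eta N$ for all $\|\beta\|\le1$ and unit $h$.*

*(ii) There is $c>0$ such that, w.p.a.1, $M(\beta)\succeq cNI_p$ for all $\|\beta\|\le1$.*

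*(iii) If $\delta_N\to0$, then $\sup_{\|\beta\|\le\delta_N}\|M(\beta)-M\|=o_p(N)$.*

*Proof. Step 1: Most fitted coefficients are bounded.* Fix a small $\rho>0$ and put $s=\lceil2\rho N\rceil$. After the deletions in Lemma A.5(ii), any $s\times s$ rectangle retains sides of length at least $\rho N$. By Lemma A.5(i), w.p.a.1 every such rectangle has $P(\beta)$-mass at least $cN$, uniformly in $\|\beta\|\le1$.

Let $(a,b)$ attain (A.1). Fitted values have no larger weighted norm than the data, so $\sum P_{ij}(\beta)(a_i-b_j)^2\le N$. Let $a^+,a^-$ be the $s$th largest and $s$th smallest $a_i$, and define $b^\pm$ likewise. The rectangle bound implies

$$a^+-b^-\le c^{-1/2},\qquad b^+-a^-\le c^{-1/2}.$$

Shift $a$ and $b$ by a common constant so that $b^-=0$. Then all but $2s$ of the $a_i$ and all but $2s$ of the $b_j$ lie in $[-K,K]$, where $K=2c^{-1/2}$.

*Step 2: Parts (i) and (iii).* Truncate $a$ and $b$ to $[-K,K]$. This multiplies each $a_i-b_j$ by a number in $[0,1]$. By convexity, each squared residual increases by at most $(h'\tilde x_{ij})^2\le1$. The affected cells have mass at most $4s$. Choosing $\rho$ small proves (i).

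By (A.2), $|M_K(\beta,h)-M_K(0,h)|\le(1+2K)^2N\|\beta\|$. Together with (i), this proves (iii).

*Step 3: Every additive fit misses many cells.* We use the double differences familiar from Jochmans (2017). Put $X_{ij}=h'\tilde x_{ij}$ and $X_{ii}=0$. Since $X$ has zero margins,

$$N^{-4}\sum_{i,j,k,l=1}^N(X_{ij}-X_{il}-X_{kj}+X_{kl})^2=4N^{-2}\sum X_{ij}^2\ge c.$$

The double differences are bounded, so a fixed positive fraction of them are bounded away from zero. They are unchanged when $a_i-b_j$ is subtracted from $X_{ij}$, so each such double difference involves a residual bounded away from zero. Each of its four positions is uniformly distributed over the $N^2$ entries. After discarding the diagonal, we obtain $\theta>0$ such that, for large $N$,

$$\#\{i\ne j:|h'\tilde x_{ij}-a_i+b_j|\ge\theta\}\ge\theta N^2\quad\text{for all unit }h\text{ and all }a,b.\tag{A.12}$$

*Step 4: Part (ii).* Take $\rho=\theta/24$. Delete the exceptional rows and columns of Step 1 and of Lemma A.5(ii). There are at most $6\rho N$ of each. On the remaining cells, $P_{ij}(\beta)\ge cw_{ij}$ and $|a_i|,|b_j|\le K$.

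Round $h$ to a fixed $\theta/6$-net of the unit sphere. Round the remaining $a_i,b_j$ to a grid of mesh $\theta/6$, and set the deleted ones to zero. Let $\Sigma$ be the set of remaining cells whose rounded residual is at least $\theta$ in absolute value.

By (A.12), $|\Sigma|\ge\theta N^2/2$. The rounded values and the deleted sets determine $\Sigma$, so it belongs to a deterministic family of at most $e^{C_0N}$ such sets. On $\Sigma$, the unrounded residual is at least $\theta/2$ in absolute value. Lemma A.5(i) now gives

$$h'M(\beta)h\ge c\,\theta^2\sum_\Sigma w_{ij}\ge c'N.$$

This proves (ii). ∎

**Lemma A.7 (Finite mean).** *Under Assumption 2(a), write $P_{ij}=u_iv_j\varepsilon_{ij}/N$, normalized so that the average $\bar v$ equals one. Then $\max_iu_i+\max_jv_j\le C$ w.p.a.1, and*

$$\|u-1\|_1+\|v-1\|_1=o_p(N),\qquad S=o_p(N),\qquad M/N\xrightarrow{p}H.$$

*Proof.* The unit means and uniform integrability give $\Pr(\varepsilon_{ij}\ge1/2)\ge2q$ for some $q>0$. By Hoeffding's inequality, w.p.a.1 every row and column has at least $qN$ such entries.

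Apply Lemma A.5(ii) with $\rho=q/2$, and temporarily normalize the smallest remaining $u_i$ to one. All remaining factors are then at least $c$. The unit row and column sums of $P$ now bound every factor from above. Since $\bar v\in[c/2,C]$, the bound persists when we normalize $\bar v=1$.

For any bounded deterministic array $d_{ij}$,

$$\sup_{\|f\|_\infty,\|z\|_\infty\le1}\Bigl|\sum d_{ij}(\varepsilon_{ij}-1)f_iz_j\Bigr|=o_p(N^2).$$

To see this, truncate the shocks at a fixed level $L$ and center them. The supremum is attained at sign vectors, so Hoeffding's inequality and a union bound over $4^N$ choices control the bounded part. The remainder has expected absolute sum at most $CN^2\sup\mathbb E\varepsilon_{ij}\mathbf 1\{\varepsilon_{ij}>L\}$. Let $L\to\infty$.

The row constraints can be written as

$$1-u_i\bar v=\frac{u_i}N\Bigl\{\sum_{j\ne i}(\varepsilon_{ij}-1)v_j-v_i\Bigr\},\tag{A.13}$$

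and there is a symmetric identity for $1-v_j\bar u$. The uniform bound gives $\|u-1\|_1=o_p(N)$. Hence $\bar u\xrightarrow{p}1$, and then $\|v-1\|_1=o_p(N)$.

It follows that, uniformly over bounded $f$ and $z$,

$$\sum P_{ij}d_{ij}f_iz_j=N^{-1}\sum d_{ij}f_iz_j+o_p(N).$$

This gives $S=o_p(N)$. Expanding the square in $M_K$, it also gives $M_K(0,h)=Nh'Hh+o_p(N)$, because the unweighted minimum is attained at $a=b=0$. Lemma A.6(i) completes the proof. ∎

In the last two lemmas, Assumption 2 holds and $\lambda_N=N^2G(N)=N^{2-\alpha+o(1)}$. Karamata's theorem gives, uniformly over cells as $t\to\infty$,

$$\mathbb E\varepsilon_{ij}\mathbf 1\{\varepsilon_{ij}>t\}=\Bigl(\frac{\alpha c_{ij}}{\alpha-1}+o(1)\Bigr)tG(t),\qquad\mathbb E\varepsilon_{ij}^2\mathbf 1\{\varepsilon_{ij}\le t\}\le Ct^2G(t).\tag{A.14}$$

Since $(\alpha-1)(2-\alpha)>0$, we also have

$$N^{2/\alpha-1+o(1)}=o(\lambda_N).\tag{A.15}$$

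**Lemma A.8 (Large shocks).** *Fix $\tau>0$. For bounded deterministic $d_{ij}$ and $r\in\{1,2\}$,*

$$\lambda_N^{-1}\sum_{\varepsilon_{ij}>\tau N}d_{ij}P_{ij}^r=\Bigl(n^{-1}\sum c_{ij}d_{ij}\Bigr)\int_\tau^\infty g^r\,d\nu+o_p(1).$$

*Moreover, w.p.a.1, $\sum_{\varepsilon_{ij}\le\tau N}P_{ij}^2$ is bounded by a variable with mean at most $(C\tau^{2-\alpha}+o(1))\lambda_N$.*

*Proof.* The last statement follows from $P_{ij}\le C\varepsilon_{ij}/N$ and (A.14). For the first, define

$$R_{ij}=N^{-1}\sum_{l\ne i,j}\varepsilon_{il}v_l,\qquad R_{ij}^*=N^{-1}\sum_{l\ne i,j}\varepsilon_{lj}u_l.$$

Then $1-P_{ij}=u_iR_{ij}=v_jR^*_{ij}$, and this quantity is positive by full indecomposability. Hence, exactly,

$$P_{ij}=g\Bigl(\frac{\varepsilon_{ij}}{NR_{ij}R_{ij}^*}\Bigr).$$

By (5), $d\log t/dg=1/g+2/(1-g)\ge1$. Since $g$ is also bounded,

$$|P_{ij}-g(\varepsilon_{ij}/N)|\le C\bigl(|R_{ij}-1|+|R^*_{ij}-1|\bigr).$$

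For fixed $L$, Lemma A.7 gives $|R_{ij}-1|\le U_{ij}+L\|v-1\|_1/N$ w.p.a.1, where

$$U_{ij}=\Bigl|N^{-1}\sum_{l\ne i,j}\varepsilon_{il}-1\Bigr|+\frac CN\sum_{l\ne i,j}\varepsilon_{il}\mathbf 1\{\varepsilon_{il}>L\}.$$

The variable $U_{ij}$ is independent of $\varepsilon_{ij}$. Uniform integrability gives $\limsup_N\max_{ij}\mathbb EU_{ij}\to0$ as $L\to\infty$. The same argument applies to $R^*_{ij}$. The expected number of shocks above $\tau N$ is $O(\lambda_N)$, so letting $N\to\infty$ and then $L\to\infty$ yields

$$\sum_{\varepsilon_{ij}>\tau N}|P_{ij}-g(\varepsilon_{ij}/N)|=o_p(\lambda_N).$$

We may therefore replace $P_{ij}$ by $g(\varepsilon_{ij}/N)$. The resulting sum has independent terms and variance $O(\lambda_N)$. Integration by parts and uniform convergence for regularly varying functions give, uniformly over cells,

$$\mathbb E\,g(\varepsilon_{ij}/N)^r\mathbf 1\{\varepsilon_{ij}>\tau N\}=G(N)\Bigl(c_{ij}\int_\tau^\infty g^rd\nu+o(1)\Bigr).$$

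Chebyshev's inequality finishes the proof. ∎

**Lemma A.9 (Small shocks and fixed-effect rates).**

*(i) Fix $\tau>0$ and deterministic $|d_{ij}|\le1$. Let $Z_{ij}$ be $d_{ij}\varepsilon_{ij}\mathbf 1\{\varepsilon_{ij}\le\tau N\}$ minus its mean. Then*

$$\mathbb E\|Z\|_{\infty\to2}^2\le(C\tau^{2-\alpha}+o(1))N^2\lambda_N,$$

*where $\|Z\|_{\infty\to2}=\sup_{\|z\|_\infty\le1}\|Zz\|_2$. The same bound holds for $Z'$.*

*(ii) $\|u-1\|_1+\|v-1\|_1=O_p(N^{1/\alpha+o(1)})$ and $\|u-1\|_2^2+\|v-1\|_2^2=O_p(\lambda_N)$.*

*Proof.* (i) Put $T=N^{1/\alpha}$, and define $Z^0$ like $Z$ but with truncation at $T$. We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). If an $N\times N$ matrix has independent centered entries bounded by $T$, with row and column variance sums at most $V$, then its operator norm exceeds $s$ with probability at most

$$2N\exp\{-s^2/(2V+2Ts/3)\}.$$

By (A.14), we may take $V=N^{2/\alpha+o(1)}$. Hence $\mathbb E\|Z^0\|_{\rm op}^2\le N^{2/\alpha+o(1)}$. By (A.15),

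$$\mathbb E\|Z^0\|^2_{\infty\to2}\le N\,\mathbb E\|Z^0\|_{\rm op}^2=o(N^2\lambda_N).$$

Row $i$ of $Z-Z^0$ has absolute sum at most $D_i+\mathbb ED_i$, where $D_i=\sum_j\varepsilon_{ij}\mathbf 1\{T<\varepsilon_{ij}\le\tau N\}$. By (A.14) and (A.15),

$$\mathbb ED_i^2\le CN(\tau N)^2G(\tau N)+N^{2/\alpha+o(1)}=(C\tau^{2-\alpha}+o(1))N\lambda_N.$$

Summing over $i$ proves (i).

(ii) Take $d_{ij}=1$ and $\tau=1$. By (A.13), (A.14), and Lemma A.7, w.p.a.1,

$$|u_i-1|\le\frac CN\Bigl\{|(Z^0v)_i|+\sum_j\varepsilon_{ij}\mathbf 1\{\varepsilon_{ij}>T\}+N^{1/\alpha+o(1)}\Bigr\}.$$

Sum over $i$, using $\|Z^0v\|_1\le CN\|Z^0\|_{\rm op}$ and (A.14). This gives the $\ell_1$ bound.

For the $\ell_2$ bound, only $O_p(\lambda_N)$ rows contain a shock above $N$, and each contributes at most $C$. In the other rows the middle term equals $D_i$. Squaring and summing gives $O_p(\lambda_N)$ by the estimates in (i) and (A.15).

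The column identity gives the same bounds for $\bar uv-1$. They transfer to $v-1$ because $|\bar u-1|\le\|u-1\|_1/N\le\|u-1\|_2/\sqrt N$. ∎
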